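# Towers of Exponentials in Nonautonomous Stochastic Search with Linear Methods

Claude

*Autonomous unpublished manuscript*

**Abstract** The convergence theorem of Ombach and Tarłowski for nonautonomous stochastic search requires some methods to decrease the expected cost strictly in one step. We ask how many steps must be examined together to obtain a condition that is also necessary for mean square convergence under all schedules. For the cost $|x|^2$ on $\mathbb R^d$ and two random linear methods that do not increase it in mean, the worst-case answer is a tower of exponentials of height proportional to $d$. The same holds for the periods that must be tested to deduce convergence of all schedules from that of periodic ones. For two deterministic Euclidean contractions we prove a lower bound that is a tower of height proportional to $\log d$, so the bound of Lagarias and Wang cannot be made elementary. For two rational Euclidean contractions, convergence of all schedules is decidable, but not in elementary time.

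**Keywords** Stochastic algorithm · Nonautonomous system · Lyapunov function · Iterated function system · Joint spectral radius

**Mathematics Subject Classification** 90C15 · 60J20 · 15A60 · 68Q17

A search algorithm that switches between several methods may converge even though none of them makes progress at every point. It is enough that the methods make progress together. This paper is about how long one may have to wait for that.

Ombach and Tarłowski (2012) studied the scheme $X_t=T_t(X_{t-1},Y_t)$ for minimizing a continuous function $f$ on a compact space. They extended the work of Radwański (2007), where the methods change cyclically. Their Theorem 1 assumes that no method increases the expected cost, condition (C1). It also assumes that methods which strictly decrease it at every non-optimal point, condition (C2), are used with bounded gaps. Further sufficient conditions were given by Tarłowski (2011, 2014).

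The Lyapunov argument behind that result, Theorem 3 of Ombach and Tarłowski (2012), needs only a strict decrease after some number $s$ of steps. This suggests two ways of improving the criterion until it becomes necessary. One can impose (C2) on blocks of $s$ methods, as is done with average contraction for iterated function systems (Ghosh and Marecek 2022). One can also test all cyclic schedules of period at most $s$. We show that, for a quadratic cost and two linear methods, both ways succeed, and that both require $s$ to be a tower of exponentials.

The closest earlier work is that of Lagarias and Wang (1995). For finitely many deterministic contractions of a Euclidean space, they proved that products of bounded length decide convergence. Their bound is a tower whose height grows linearly with the dimension. We know of no earlier superexponential lower bound for this problem. For polyhedral norms, tight bounds were found by Chevalier et al. (2017); for the maximum norm they are only singly exponential. For general matrices, periodic products need not attain the joint spectral radius (Bousch and Mairesse 2002), and boundedness of all products is undecidable (Blondel and Tsitsiklis 2000). Neither difficulty arises for Euclidean contractions. Random linear methods have the same linear algebra as nondeterministic quantum programs, whose termination was shown to be decidable by Li et al. (2014).

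We borrow three devices:

- nested counters, from Stockmeyer (1974);
- the storage of words in free groups of rational rotations, see Świerczkowski (1994) and Blondel et al. (2005);
- a variant of the reduction to two matrices in Blondel and Tsitsiklis (1997).

The main difficulty is that the initial point is arbitrary, so *every* nonzero vector has to enforce all the counters. We achieve this by random restarts, at an additive cost in dimension per counter, or by tensor products, at a multiplicative cost.

The main result, Theorem 1, is stated in Sect. 1. Section 2 treats words along which the cost does not decrease, and Sect. 3 describes the counters. Theorem 1 is proved in Sect. 4. Section 5 deals with deterministic methods, and Sect. 6 with the complexity of deciding convergence.

## 1

Let $f(x)=|x|^2$, where $|\cdot|$ is the Euclidean norm on $\mathbb R^d$. A *linear method* is a random $d\times d$ matrix $M$ such that

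**(C1)** $\mathbb E|Mx|^2\le |x|^2$ for every $x\in\mathbb R^d$.

The method is *finite* if $M$ takes finitely many values. It is then an iterated function system, as in Sect. 7 of Ombach and Tarłowski (2012). It is *deterministic* if $M$ is constant, and then (C1) says that $\|M\|\le1$.

Let $(M_a)_{a\in\Sigma}$ be a finite family of linear methods. A *schedule* is an infinite word $u=u_1u_2\ldots$ over $\Sigma$. It defines the algorithm

$$X_0=x,\qquad X_t=Y_tX_{t-1},\quad t=1,2,\ldots,\tag{1}$$

where the $Y_t$ are independent and $Y_t$ is distributed as $M_{u_t}$. We say that the schedule *converges* if $\mathbb Ef(X_t)\to0$ for every $x$. The quantity $\mathbb Ef(X_t)$ is the Lyapunov function of Ombach and Tarłowski, evaluated at the distribution of $X_t$. Since $f(X_t)$ is a nonnegative supermartingale, convergence implies that $X_t\to0$ almost surely.

For a finite word $w=a_1\ldots a_s$, write $M_w=M_{a_s}\cdots M_{a_1}$, with independent factors. The block version of (C2) is

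**(C2$_s$)** $\mathbb E|M_wx|^2<|x|^2$ for every word $w$ of length $s$ and every $x\ne0$.

Put $\operatorname{tow}(0)=1$ and $\operatorname{tow}(n+1)=2^{\operatorname{tow}(n)}$.

**Theorem 1**

1. *For any two linear methods on $\mathbb R^d$ the following are equivalent:*

   (a) *every schedule converges;*

   (b) *every periodic schedule of period at most $\operatorname{tow}(2d)$ converges;*

   (c) *condition* (C2$_s$) *holds with $s=\operatorname{tow}(2d)$.*

2. *There is an absolute constant $C$ such that, for all $h\ge1$ and $d\ge Ch$, each of the following holds for some pair of finite linear methods on $\mathbb R^d$.*

   (i) *Every schedule converges, but for some schedule and some initial point, $|X_t|=1$ almost surely for all $0\le t\le\operatorname{tow}(h)$. In particular,* (C2$_s$) *fails for all $s\le\operatorname{tow}(h)$.*

   (ii) *Every periodic schedule of period at most $\operatorname{tow}(h)$ converges, but for some periodic schedule and some initial point, $|X_t|=1$ almost surely for all $t\ge0$.*

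**Remark 1** The examples can be placed on a compact space. Let $A$ be the closed unit ball, and follow each step of (1) by the retraction $z\mapsto z/\max(1,|z|)$. The resulting methods are continuous in $x$, fix the minimizer $0$, and satisfy (C1). So they meet conditions (A), (B) and (C1) of Ombach and Tarłowski (2012). At each time, the new trajectory is the old one multiplied by a number in $(0,1]$, and trajectories on the unit sphere are unchanged. Thus (i) and (ii) remain true on $A$.

## 2

For a finite word $w$ let

$$Z_w=\{x:\ \mathbb E|M_wx|^2=|x|^2\}.$$

This is the kernel of a nonnegative quadratic form, hence a linear subspace. For an infinite word $w$, let $Z_w$ be the intersection of these subspaces over all prefixes of $w$. The loss of expected cost along $vw$ is the sum of the nonnegative losses along $v$ and along $w$. Therefore, for finite $v$ and arbitrary $w$,

$$Z_{vw}=\{x\in Z_v:\ M_vx\in Z_w\text{ almost surely}\}.\tag{2}$$

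We call $w$ *neutral* if $Z_w\neq\{0\}$. We call it *rigid* if, for some $x\neq0$, the equality $|X_t|=|x|$ holds almost surely at all times along $w$. Rigid words are neutral, and for deterministic methods the two notions coincide.

If $0\ne x\in Z_v$, then $M_vx\ne0$ with positive probability. So, by (2), every factor (contiguous subword) of a neutral word is neutral. Since a decreasing sequence of subspaces stabilizes, an infinite word is neutral if and only if all its prefixes are.

**Lemma 1** *A periodic schedule converges if and only if it is not neutral. All schedules converge if and only if no schedule is neutral.*

*Proof* A neutral schedule does not converge. If a finite word $w$ is not neutral, then $\mathbb E|M_wx|^2\le\gamma_w|x|^2$ for all $x$, with some $\gamma_w<1$. If $ccc\ldots$ is not neutral, we apply this repeatedly to a non-neutral power of $c$.

If no schedule is neutral, König's lemma gives an $s$ such that no word of length $s$ is neutral. Then $\mathbb E|X_t|^2\le\gamma^{\lfloor t/s\rfloor}|x|^2$, where $\gamma=\max_{|w|=s}\gamma_w<1$. □

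The next proposition is a counterpart of the Lagarias–Wang bound for random methods.

**Proposition 1** *If two linear methods on $\mathbb R^d$ have a neutral word of length $\operatorname{tow}(2d)$, then they have a neutral periodic schedule of period at most $\operatorname{tow}(2d)$.*

*Proof* Put
$$\ell_0=0,\qquad H_j=(d+1)2^{\ell_j},\qquad \ell_{j+1}=\ell_j+H_j.$$
Then $2\ell_1=2d+2\le\operatorname{tow}(d+1)$. If $d\ge2$ and $j\ge1$, then $\ell_j\ge d+1\ge3$, so $2\ell_{j+1}\le2\ell_j(1+2^{\ell_j})\le2^{2\ell_j}$. Hence $2\ell_d\le\operatorname{tow}(2d)$.

Let $w$ be the neutral word and write $w(i,\ell)=w_{i+1}\ldots w_{i+\ell}$. For each position $0\le i<H_{d-1}$, the $d+1$ subspaces
$$Z_{w(i,\ell_0)}\supset Z_{w(i,\ell_1)}\supset\dots\supset Z_{w(i,\ell_d)}$$
are nonzero. So, for some $j<d$,

$$Z_{w(i,\ell_j)}=Z_{w(i,\ell_{j+1})}.\tag{3}$$

Fix a $j$ for which (3) holds at a fraction at least $1/d$ of the positions. As $H_j$ divides $H_{d-1}$, some interval of $H_j$ positions contains at least $H_j/d>2^{\ell_j}$ of them. Two of these, $i<i'$, have the same factor $v=w(i,\ell_j)=w(i',\ell_j)$.

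Let $c=w(i,i'-i)$. The word $cv$ begins with $v$ and is a prefix of $w(i,\ell_{j+1})$. By (3), $Z_{cv}=Z_v$. By (2) and induction, $Z_{c^nv}=Z_v\ne\{0\}$ for all $n$. Thus $ccc\ldots$ is neutral, and $|c|<H_j\le\ell_d$. □

For the lower bounds we use two terms. A finite family of linear methods is

- an *$N$-fuse* if it has a rigid word of length $N$ and no neutral schedule;
- an *$N$-clock* if it has a rigid periodic schedule and no neutral schedule of period at most $N$.

By Lemma 1, fuses and clocks with $N=\operatorname{tow}(h)$ have properties (i) and (ii), respectively. Extending the matrices by zero moves them to any higher dimension. The number of methods can be reduced as follows.

**Lemma 2** *An $N$-fuse or $N$-clock with $m$ methods on $\mathbb R^n$ yields one with two methods on $\mathbb R^{2mn}$. The construction preserves the properties of being finite, being deterministic and having rational entries.*

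*Proof* Take the orthogonal sum of copies of $\mathbb R^n$ indexed by $(j,e)\in\{1,\dots,m\}\times\{0,1\}$, and define two methods.

- Method $\mathsf a$ maps the summand $(j,0)$ to $(j,1)$ by $M_j$, and annihilates $(j,1)$.
- Method $\mathsf b$ maps $(j,e)$ identically to $(j+1,e)$ for $j<m$, maps $(m,1)$ identically to $(1,0)$, and annihilates $(m,0)$.

Distinct summands are never merged, so (C1) holds. The word $\kappa(j)=\mathsf b^{j-1}\mathsf a\mathsf b^{m-j+1}$ acts on the summand $(1,0)$ as $M_j$. Hence $\kappa$ takes rigid words to rigid words.

Let $w$ be a neutral schedule of the new pair. As summands are not merged, $Z_w$ contains a nonzero vector lying in one summand. The path of this summand under $w$ is never annihilated. It therefore visits $(1,0)$ infinitely often, and between successive visits it reads a word $\kappa(j)$. So $w=v\kappa(u)$, with $v$ finite, and by (2) the schedule $u$ is neutral for the original family.

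Finally, if $w$ has period $p$, then $\kappa(u)$ has period $p(m+1)$. All words $\kappa(j)$ have length $m+1$, so $u$ has period $p$. □

## 3

Fix $h\ge1$ and consider the alphabet
$$\Sigma_h=\{1,\dots,h+2\}\times\{00,01,10,11\}.$$
The two components of a letter are its *level* and its *label*. Letters of level $h+2$ are called *top letters*.

A *$k$-block* of a word is a factor lying strictly between two successive letters of level greater than $k$. Its *label sequence* consists of the labels of its letters of level exactly $k$. For a $k$-block $B$, the first bits of these labels form a binary word $\operatorname{old}(B)$, and the second bits form $\operatorname{new}(B)$. When binary words are read as integers, the most significant bit comes first.

A word is *admissible* if it obeys (R$_0$) and the rules (R$_k$) for $1\le k\le h$:

**(R$_0$)** Among any three consecutive letters, exactly two have level 1.

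**(R$_k$)** If a $k$-block $B$ is followed by a letter $z$ and a $k$-block $B'$, then $\operatorname{new}(B)=\operatorname{old}(B')$ as words. Moreover, the label sequence of $B'$ has the form $\{00,11\}^*\,01\,(10)^*$ if $z$ has level $k+1$, and the form $(10)^*$ otherwise.

Here $^*$ denotes any number of repetitions. The first form describes adding one to a binary number, and the second describes overflow.

Put $N_1=2$ and $N_{k+1}=2^{N_k}-1$. By induction, $N_{k+1}>\operatorname{tow}(k)$.

**Lemma 3**

1. *In an infinite admissible word, top letters occur infinitely often. For $1\le k\le h+1$, all but finitely many $k$-blocks contain exactly $N_k$ letters of level $k$. In particular, successive top letters are eventually more than $\operatorname{tow}(h)$ apart.*
2. *There is an admissible word $u^\star=zWzW\ldots$, where $z$ is a top letter, $W$ contains no top letter, and $|W|>\operatorname{tow}(h)$. The labels of level $h+1$ in $W$ may be chosen freely.*

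*Proof* For the first statement we show, by induction on $k$, that letters of level greater than $k$ occur infinitely often and that the count $N_k$ is eventually correct. For $k=1$ this is (R$_0$).

Suppose it holds for some $k\le h$. For late $k$-blocks, $\operatorname{new}(B)$ is an integer between $0$ and $2^{N_k}-1$. By (R$_k$), it increases by one across a letter of level $k+1$. Across a higher letter it passes from $2^{N_k}-1$ to $0$. So higher letters occur infinitely often, and exactly $2^{N_k}-1$ letters of level $k+1$ lie between two late successive ones.

For the second statement, let $\iota_{k,n}$, $0\le n\le N_{k+1}$, be the sequence of $N_k$ labels with old value $n-1 \bmod 2^{N_k}$ and new value $n$. For label sequences $\mathbf c$ of the appropriate length, define $B_1(\mathbf c)=(1,c_1)(1,c_2)$ and

$$B_{k+1}(\mathbf c)=B_k(\iota_{k,0})\,(k+1,c_1)\,B_k(\iota_{k,1})\cdots(k+1,c_{N_{k+1}})\,B_k(\iota_{k,N_{k+1}}).$$

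Take $W=B_{h+1}(\mathbf c)$ with any $\mathbf c$. Rule (R$_0$) is clear. For $k\le h$, the $k$-blocks of $u^\star$ run cyclically through the words $B_k(\iota_{k,n})$. The letter preceding such a block has level $k+1$ exactly when $n\ne0$. This gives (R$_k$). □

To compare binary words we use the quaternions $\mathbb H\cong\mathbb R^4$. Let
$$g_0=\frac{3+4\mathbf i}{5},\qquad g_1=\frac{3+4\mathbf j}{5},\qquad g(v_1\ldots v_n)=g_{v_n}\cdots g_{v_1}.$$
On $K=\mathbb H^2\cong\mathbb R^8$ define the orthogonal maps
$$L_v(x_1,x_2)=(g(v)x_1,x_2),\qquad R_v(x_1,x_2)=(x_1,g(v)x_2).$$
Let $\Pi$ be the orthogonal projection onto the *diagonal* $\{(y,y):y\in\mathbb H\}$. All these maps have rational matrices.

**Lemma 4** *The map $\Pi R_{v'}L_v$ multiplies the norms of all diagonal vectors by a common factor $q(v,v')\le1$. This factor equals $1$ if and only if $v=v'$.*

*Proof* The factor is $|g(v)+g(v')|/2$, which equals $1$ exactly when $g(v)=g(v')$. It remains to show that $g$ is injective.

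Map the quaternions with integer coefficients homomorphically to matrices over $\mathbb F_5$ by
$$\mathbf i\mapsto\begin{pmatrix}2&0\\0&-2\end{pmatrix},\qquad \mathbf j\mapsto\begin{pmatrix}0&1\\-1&0\end{pmatrix}.$$
Then
$$5g_0\mapsto\begin{pmatrix}1&0\\0&0\end{pmatrix},\qquad 5g_1\mapsto\begin{pmatrix}3&4\\1&3\end{pmatrix}.$$
Let $\lambda_0$ and $\lambda_1$ be the lines spanned by $(1,0)^T$ and $(3,1)^T$. The image of $5g_a$ maps both lines onto $\lambda_a$. So, for $|v|=n\ge1$, the image of $5^ng(v)$ maps $\lambda_0$ onto $\lambda_{v_n}$. In particular $5^ng(v)$ is not divisible by $5$. Thus $g(v)$ determines $n$ and $v_n$, and by induction it determines $v$. □

## 4

A *machine* over a finite alphabet has a finite set $S$ of states and, for each letter $a$:

- a partial map $\delta_a:S\to S$;
- an operator $G_{a,s}\in\{I,L_0,L_1,R_0,R_1,\Pi\}$ for each $s$ in the domain of $\delta_a$;
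- a nonempty set $S_a\subset S$ of *restart states*.

A *run* begins in a state with a vector $(y,y)\in K$, $y\ne0$. It reads letters, follows the transitions, and applies the corresponding operators to the vector. It *fails* if it meets an undefined transition or applies $\Pi$ to a vector off the diagonal. Until then its vector is $(qy,q'y)$, with unit quaternions $q,q'$ that do not depend on $y$. So failure does not depend on $y$.

A finite or infinite word $u$ is *accepted* if, for every $t\ge1$ and every $r\in S_{u_t}$, the run from $r$ on $u_{t+1}u_{t+2}\ldots$ does not fail.

**Lemma 5** *For every machine there are finite linear methods $M_a$ on $\mathbb R^{8|S|}$ such that every neutral word is accepted, and such that $u_2u_3\ldots$ is rigid whenever $u_1u_2u_3\ldots$ is accepted.*

*Proof* Write a vector of $K^S$ as $x=(x_s)_{s\in S}$, with $x_s=(x_{s,1},x_{s,2})$. Let $[\xi]_s$ be the vector equal to $\xi$ at $s$ and to zero elsewhere. Choose, independently and uniformly, signs $\varepsilon_s=\pm1$, a state $r\in S_a$ and an index $i\in\{1,2\}$. A fair coin then selects one of two linear maps:

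$$M_ax=\sum_{s\in\operatorname{dom}\delta_a}\varepsilon_s\,[G_{a,s}x_s]_{\delta_a(s)}\qquad\text{(continuation)},$$

$$M_ax=[(y,y)]_r,\quad y=\sum_{s\in S}\varepsilon_sx_{s,i}\qquad\text{(restart)}.$$

Averaging over the signs removes all mixed terms, so

$$\mathbb E|M_ax|^2=\frac12\sum_{s\in\operatorname{dom}\delta_a}|G_{a,s}x_s|^2+\frac12|x|^2\le|x|^2.\tag{4}$$

Let $u$ be neutral, and start (1) at a nonzero point of $Z_u$. By (2), $X_n\in Z_{u_{n+1}}$ almost surely at every step. Fix $t$ and $r\in S_{u_t}$. With positive probability $X_{t-1}\neq0$, and so with positive probability $X_t=[(y,y)]_r$ for some $y\ne0$.

Suppose that the run from $r$ fails on the letter $u_{n+1}$. With positive probability the steps $t+1,\dots,n$ are all continuations, and the process follows this run up to sign. Then (4) shows that $X_n\notin Z_{u_{n+1}}$, a contradiction. Hence $u$ is accepted.

Conversely, let $u$ be accepted. Apply $u_2u_3\ldots$ to $[(1,1)]_r$, where $r\in S_{u_1}$. By induction, the process is always of the form $[(x_1,x_2)]_s$ with $|x_1|=|x_2|=1$, where $s$ and $(x_1,x_2)$ are the current state and vector of one of the runs in the definition of acceptance. Indeed, a continuation advances that run, possibly changing the sign of $y$, and the run does not fail. A restart begins another such run with $|y|=1$. So the norm is constant. □

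*Proof of Theorem 1* In the first part, (a) implies (b) trivially. Proposition 1 shows that (b) implies (c), and Lemma 1 shows that (c) implies (a).

For the second part we encode $\Sigma_h$ in the seven-letter alphabet $\{\uparrow,\downarrow,\circ,00,01,10,11\}$ by
$$\operatorname{code}(j,c)=\ \uparrow^{j}\,c\,\downarrow^{j}\circ .$$

*Step 1.* We build a machine with $O(h)$ states as the disjoint union of three parts. All operators not mentioned are the identity.

The *timer* counts consecutive letters other than $\circ$ and fails when the count reaches $2h+6$. Its state with count zero belongs to every $S_a$.

The *parser* fails as soon as its input is not a prefix of the code of a word obeying (R$_0$). It stores the current height, between $0$ and $h+2$, and whether the current label has been read. It also stores which of the last two decoded letters, if present, had level 1. This takes $O(h)$ states. Its initial state belongs to $S_\circ$.

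The *comparator* has states $(\tau,i)$, with a mode $\tau\in\{\mathrm{wait},\mathrm{load},P,Q\}$ and an integer $|i|\le h+1$. The states $(\mathrm{wait},k)$, $1\le k\le h$, belong to $S_\circ$. The letter $\uparrow$ decreases $i$ by one and $\downarrow$ increases it by one, within the allowed range. The letter $\circ$ changes nothing. A label $\alpha\beta$ leaves $i$ unchanged and acts on the mode as follows.

| Mode | $i>0$ | $i=0$ | $i<0$ |
|---|---|---|---|
| wait | wait | wait | load |
| load | load | load; apply $L_\beta$ | $P$ if $i=-1$, otherwise $Q$ |
| $P$ | $P$ | $P$ if $\alpha=\beta$, $Q$ if $\alpha\beta=01$; apply $R_\alpha$ | undefined |
| $Q$ | $Q$ | $Q$ if $\alpha\beta=10$; apply $R_\alpha$ | load; apply $\Pi$ |

Transitions not listed are undefined, and there are no other restart states.

*Step 2.* Consider a run from $(\mathrm{wait},k)$ on a sequence of codes. It has $i=k$ between codes, and it reads the label of a letter of level $j$ with $i=k-j$. So it ignores letters of level below $k$ and waits for a letter of level above $k$.

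During the next $k$-block $B$ it applies $L_{\operatorname{new}(B)}$. During the following block $B'$ it applies $R_{\operatorname{old}(B')}$ and checks the form of the label sequence. At the end of $B'$ it applies $\Pi$. By Lemma 4, it gets through these steps exactly when the pair $B,B'$ obeys (R$_k$). It then treats the next two blocks in the same way.

A run from each $(\mathrm{wait},k)$ begins after every $\circ$, so all pairs of adjacent blocks are checked. Taking the timer and the parser into account, we obtain two facts:

- every accepted infinite word has a tail $\operatorname{code}(u)$ with $u$ admissible;
- the word $\circ\operatorname{code}(u^\star)$ is accepted.

*Step 3.* Take the methods of Lemma 5. The periodic schedule $\operatorname{code}(u^\star)$ is rigid. Any neutral schedule is accepted. By Lemma 3, the factor $\uparrow^{h+2}$ occurs in it infinitely often, eventually with gaps greater than $\operatorname{tow}(h)$. So it has no period at most $\operatorname{tow}(h)$, and the family is a $\operatorname{tow}(h)$-clock.

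Now change the parser so that it also fails on codes of top letters. By Lemma 3, no infinite word is accepted, so no schedule is neutral. The word $\circ\operatorname{code}(W)$ is still accepted, so $\operatorname{code}(W)$ is rigid. This family is a $\operatorname{tow}(h)$-fuse.

Both families consist of seven finite methods in dimension $O(h)$. Lemmas 2 and 1 complete the proof. □

## 5

The restart maps of Sect. 4 can increase the norm of some vectors. We now show that towers also occur without randomness. The methods below preserve the unit ball and satisfy the monotonicity condition (D) of Ombach and Tarłowski (2012).

**Theorem 2** *If $h\ge1$ and $d\ge24(h+2)\,128^h$, then each of the properties* (i) *and* (ii) *of Theorem 1 holds for some pair of rational $d\times d$ matrices of Euclidean operator norm at most $1$.*

*Proof* To each letter of $\Sigma_h$ we assign a real tensor product of contractions. The operator norm is multiplicative under tensor products. So a finite word is neutral exactly when its product has norm $1$ in every factor. We use two kinds of factors.

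*Automata.* Suppose each letter acts on a finite set by an injective partial map. Represent it by the corresponding matrix of zeros and ones. The product along a word has norm $1$ if the word can be read from some state, and is zero otherwise.

We take one automaton with states $0,1,2$. Letters of level 1 act by $0\mapsto1$, $1\mapsto2$, and all other letters act by $2\mapsto0$. This enforces (R$_0$).

For each $1\le k\le h$ we also take an automaton with states $P,Q$:

- letters of level below $k$ act as the identity;
- at level $k$, the labels $00$ and $11$ act by $P\mapsto P$, the label $01$ by $P\mapsto Q$, and the label $10$ by $Q\mapsto Q$;
- letters of level $k+1$ act by $Q\mapsto P$, and higher letters by $Q\mapsto Q$.

This enforces the form of the label sequences in (R$_k$). The word $u^\star$ can be read by all these automata, starting from the states $2$ and $Q$.

*Comparators.* For each $1\le k\le h$ take the space $K\otimes K$, of dimension $64$. Letters of level below $k$ act as the identity. A letter $(k,\alpha\beta)$ acts as $L_\beta\otimes R_\alpha$. A higher letter acts as $I\otimes\Pi$ followed by the exchange of the two copies of $K$.

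Follow one copy through the exchanges. Between two successive projections it undergoes $R_{\operatorname{old}(B')}L_{\operatorname{new}(B)}$, for a pair $B,B'$ of adjacent $k$-blocks. Before its first projection and after its last one, it undergoes only orthogonal maps. Every pair of adjacent $k$-blocks is handled by exactly one of the two copies. Hence the product along a finite word has norm
$$\prod_{(B,B')}q\big(\operatorname{new}(B),\operatorname{old}(B')\big),$$
where the product runs over all such pairs. By Lemma 4, this is $1$ exactly when all the equalities in (R$_k$) hold.

Consequently every neutral schedule is admissible, and $u^\star$ is neutral. By Lemma 3 the family is a $\operatorname{tow}(h)$-clock, and deleting the top letters gives a $\operatorname{tow}(h)$-fuse. There are at most $4(h+2)$ letters, and the dimension is $3\cdot128^h$. Lemmas 2 and 1 finish the proof. □

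**Remark 2** A function is called elementarily bounded if a fixed number of iterated exponentials bounds it. The function $\operatorname{tow}(\lfloor c\log d\rfloor)$, $c>0$, is not. So the Lagarias–Wang bound has no elementary replacement, even for two rational matrices. For deterministic methods we have shown only that the optimal height lies between constant multiples of $\log d$ and of $d$. We do not determine its order.

**Remark 3** The construction also limits estimates of the convergence rate. In the clock above, multiply the top letters by $1/2$ and then apply Lemma 2. No schedule is now neutral, so the joint spectral radius $\rho$ of the pair is less than $1$. Along $\kappa(u^\star)$, the norm of a suitable vector is halved only once per period. Therefore
$$1-\frac1{\operatorname{tow}(h)}<\rho<1,$$
although the dimension is $24(h+2)128^h$ and all denominators divide $25\cdot2^{h+1}$.

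## 6

One might hope for a necessary and sufficient condition of another kind, which avoids long blocks and long periods. The last theorem shows that no such condition can be checked in elementary time.

**Theorem 3** *Given two rational matrices of Euclidean operator norm at most $1$, with the dimension part of the input, it is decidable whether all schedules converge. No algorithm decides this in elementarily bounded time.*

*Proof* Decidability follows from Lagarias and Wang (1995), or from Theorem 1: one checks whether $I-M_w^TM_w$ is positive definite for all words $w$ of length $\operatorname{tow}(2d)$.

*Step 1.* By the time hierarchy theorem (Hartmanis and Stearns 1965), some language $\mathcal L$ is not decidable in elementary time but is decided by a one-tape Turing machine in time $\operatorname{tow}(n+c)$. Here $n$ is the input length and $c$ is a constant. Given an input, put $h=n+c+2$.

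We use the standard encoding of computations by square tiles with coloured edges; see van Emde Boas (1997). In polynomial time it produces a set of tiles with the following property. The input is in $\mathcal L$ if and only if a rectangle with $N_h$ columns and $2^{N_h}$ rows can be tiled so that:

- adjacent edges have the same colour;
- the left edge of the bottom row is red, and all other boundary edges are white.

In this encoding the red edge forces the bottom row to write the initial configuration, and the following rows simulate the Turing machine. A tape cell may be turned white unless it carries the head in a non-accepting state.

*Step 2.* In the clock of Sect. 5, let each letter of level $h$ also carry a tile, which the existing factors ignore. An $h$-block then describes a row of tiles. We add two tensor factors.

The first is another comparator of level $h$. Encode the colours by binary words of a common length. A tile with upper colour $v$ and lower colour $v'$ acts as $L_v\otimes R_{v'}$. This factor checks that consecutive rows match.

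The second is an automaton with states $(\gamma,e)$, where $\gamma$ is a colour and $e\in\{0,1\}$:

- letters of level below $h$ act as the identity;
- a tile with left colour $\gamma$ and right colour $\gamma'$ acts by $(\gamma,e)\mapsto(\gamma',e)$, where $e=1$ is allowed only if its lower edge is white;
- a letter of level $h+1$ whose label has first bit $e$ acts by $(\text{white},e)\mapsto(\text{white},0)$;
- a top letter acts by $(\text{white},0)\mapsto(\text{red},1)$.

All these partial maps are injective.

*Step 3.* Suppose the rectangle can be tiled. Write its rows, from the bottom, into the $h$-blocks of $W$. Give the first letter of level $h+1$ in $W$ the first bit $1$, and the other such letters the first bit $0$. The upper and lower boundaries are both white, so the rows also match from one period to the next. The resulting periodic schedule is neutral.

Conversely, a neutral schedule is admissible once the tiles are ignored. By Lemma 3, two late successive top letters enclose $2^{N_h}$ rows of $N_h$ tiles. The two new factors force adjacent edges to match, and they force the required colours on the left, right and lower boundaries. The upper boundary equals the lower boundary of the next rectangle, so it is white too.

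By Lemma 1, all schedules converge if and only if the input is not in $\mathcal L$. The construction of Lemma 2 preserves both the existence and the absence of neutral schedules, as its proof shows. It gives two rational contractions, computable in time exponential in a polynomial of $n$. An elementary algorithm for convergence would therefore decide $\mathcal L$ in elementary time, a contradiction. □

## References

Blondel, V.D., Jeandel, E., Koiran, P., Portier, N.: Decidable and undecidable problems about quantum automata. SIAM J. Comput. **34**, 1464–1473 (2005)

Blondel, V.D., Tsitsiklis, J.N.: When is a pair of matrices mortal? Inf. Process. Lett. **63**, 283–286 (1997)

Blondel, V.D., Tsitsiklis, J.N.: The boundedness of all products of a pair of matrices is undecidable. Syst. Control Lett. **41**, 135–140 (2000)

Bousch, T., Mairesse, J.: Asymptotic height optimization for topical IFS, Tetris heaps, and the finiteness conjecture. J. Am. Math. Soc. **15**, 77–111 (2002)

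Chevalier, P.-Y., Hendrickx, J.M., Jungers, R.M.: Tight bound for deciding convergence of consensus systems. Syst. Control Lett. **105**, 78–83 (2017)

Ghosh, R., Marecek, J.: Iterated function systems: a comprehensive survey. arXiv:2211.14661 (2022)

Hartmanis, J., Stearns, R.E.: On the computational complexity of algorithms. Trans. Am. Math. Soc. **117**, 285–306 (1965)

Lagarias, J.C., Wang, Y.: The finiteness conjecture for the generalized spectral radius of a set of matrices. Linear Algebra Appl. **214**, 17–42 (1995)

Li, Y., Yu, N., Ying, M.: Termination of nondeterministic quantum programs. Acta Inform. **51**, 1–24 (2014)

Ombach, J., Tarłowski, D.: Nonautonomous stochastic search in global optimization. J. Nonlinear Sci. **22**, 169–185 (2012)

Radwański, M.: Convergence of nonautonomous evolutionary algorithm. Univ. Iagell. Acta Math. **45**, 197–206 (2007)

Stockmeyer, L.J.: The complexity of decision problems in automata theory and logic. Ph.D. thesis, MIT (1974)

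Świerczkowski, S.: A class of free rotation groups. Indag. Math. **5**, 221–226 (1994)

Tarłowski, D.: Sufficient conditions for the convergence of non-autonomous stochastic search for a global minimum. Univ. Iagell. Acta Math. **49**, 73–83 (2011)

Tarłowski, D.: Nonautonomous stochastic search for global minimum in continuous optimization. J. Math. Anal. Appl. **412**, 631–645 (2014)

van Emde Boas, P.: The convenience of tilings. In: Sorbi, A. (ed.) Complexity, Logic, and Recursion Theory, pp. 331–363. Dekker, New York (1997)
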